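# The Nonparanormal Without Monotonicity: Optimal Estimation of High Dimensional Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known rates of convergence for the nonparanormal assume that the unknown transformations are monotone. We show that this assumption can be removed at no cost, and we find the exact point at which a cost appears. Let the transformations have any shape, with mean square smoothness $\beta$ on the quantile scale, and let the margins be arbitrary. If $\beta\ge 1/4$, a rank-based estimator recovers the latent correlations and the graph at the Gaussian rate $\sqrt{\log p/n}$, in about the time needed to form a sample covariance matrix. If $\beta>1/4$, a version of it agrees to first order with an oracle that sees the Gaussian variables. If $\beta<1/4$, the rate is $(\log p/n)^{2\beta}$, and no method has a better exponent. The Gaussian rate holds in particular for all piecewise monotone transformations, and for Lipschitz features of nodes with up to four coordinates.

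**Keywords:** Graphical models, Gaussian copula, non-monotone dependence, alternating conditional expectations, undersmoothing, minimax rates

## 1. Introduction

In additive regression, the component functions are free to rise and fall. Liu, Lafferty and Wasserman (2009) proposed the nonparanormal as the counterpart of the additive model for undirected graphs: the vector $(f_1(X_1),\dots,f_p(X_p))$ is Gaussian for some unknown functions $f_j$. Their definition allows general $f_j$, but their estimator needs monotone ones, because a monotone $f_j$ can be read off from the marginal law of $X_j$.

Later work sharpened the theory and kept the restriction. Liu et al. (2012) and Xue and Zou (2012) obtained the Gaussian rate from rank correlations. Mai et al. (2023) and Zhao (2026) obtained it from normal scores, which are efficient in fixed dimension (Klaassen and Wellner, 1997). These methods can fail completely without monotonicity. If each $X_j$ is symmetric and interacts with the others through $|X_j|$, then all the correlations they use are zero, whatever the graph.

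Less is known about non-monotone transformations. Feizi et al. (2017) showed that maximal correlation can undo bijective links in the population; their sample bounds concern finite alphabets. McNeil et al. (2025) and McNeil and Nešlehová (2026) construct copulas of the kind studied here, and the former fit parametric examples. Shah et al. (2025) treat the different model $X_j=g_j(Z_j)$, and obtain approximate graphs when the dependence is weak.

Without monotonicity, the margins no longer determine the $f_j$. These $p$ functions must be learned from the dependence itself, which may be weak, and regression functions cannot be learned at a parametric rate. We show that the graph nevertheless can be. Table 1 summarizes the results.

| Transformations | Error in the latent correlations | Reference |
|---|---|---|
| monotone | $n^{-1/4}$, up to logarithms | Liu et al. (2009) |
| monotone | $\sqrt{\log p/n}$ | Liu et al. (2012); Xue and Zou (2012) |
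| any shape, $\beta\ge1/4$ | $\sqrt{\log p/n}$; efficient if $\beta>1/4$ | Theorems 1 and 2 |
| any shape, $\beta<1/4$ | $(\log p/n)^{2\beta}$; optimal exponent | Theorems 1 and 3 |

*Table 1. Monotone transformations are a special case of the third row.*

The estimator runs alternating conditional expectations (Breiman and Friedman, 1985) with very little smoothing. In Theorem 1 the noise in the fitted transformations is not even required to vanish. Their bias is small, and their noise cancels when two independent fits are multiplied.

Several ingredients have precedents. Undersmoothing with double sample splitting is used for functionals of observed regressions by Newey and Robins (2018) and McClean et al. (2024). Adjacent ranks are used by Chatterjee (2021). Koltchinskii et al. (2020) correct the bias of eigenvectors by splitting, and Hardt and Price (2014) analyze noisy power iterations. The threshold $1/4$ is familiar for quadratic functionals (Bickel and Ritov, 1988), and the exponent $2\beta$ arises in variance estimation with a fixed design (Wang et al., 2008). In our problem neither side of the regression is observed, and the lower bound must hold for a random design.

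Section 2 reduces graph estimation to correlation estimation. Sections 3 and 4 give the model and the method. Section 5 states the results, and Section 6 proves them.

## 2. Estimating Undirected Graphs

Let $Z\sim N(0,R)$, where $R$ is a positive definite correlation matrix, and let $\Omega=R^{-1}$. The graph of $Z$ joins $j$ and $k$ when $\Omega_{jk}\ne0$. It is unchanged when $R$ is replaced by $DRD$, where $D$ is a *sign matrix*, that is, diagonal with entries $\pm1$.

Write $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix and $\|\cdot\|_1$ for its largest absolute column sum. The following argument of Cai et al. (2011) shows that an entrywise bound on $R$ is all we need.

**Lemma 1.** *Suppose that $\|\Omega\|_1\le\kappa$ and $\|\hat R-DRD\|_{\max}\le\epsilon$. For each $j$, minimize $\|v\|_1$ subject to $\|\hat Rv-e_j\|_\infty\le\kappa\epsilon$. Form $\hat\Omega$ from these columns, setting entries of size at most $2\kappa^2\epsilon$ to zero. Then $\hat\Omega$ vanishes wherever $\Omega$ does, and $\|\hat\Omega-D\Omega D\|_{\max}\le4\kappa^2\epsilon$.*

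*Proof.* We may take $D=I$. The vector $\Omega e_j$ is feasible, so the minimizer has $\|v\|_1\le\kappa$. Hence $\|Rv-e_j\|_\infty\le2\kappa\epsilon$ and $\|v-\Omega e_j\|_\infty\le2\kappa^2\epsilon$. Both claims follow. ∎

## 3. The Nonparanormal Without Monotonicity

Let $P_1,\dots,P_p$ be laws on $\mathbb R$ with continuous distribution functions $F_j$. Let $f_j$ be any Borel function that is standard normal under $P_j$. We say that $X$ is *nonparanormal* if its law is

$$
P(dx)=\frac{\phi_R\big(f_1(x_1),\dots,f_p(x_p)\big)}{\prod_j\phi(f_j(x_j))}\prod_{j=1}^pP_j(dx_j),\tag{1}
$$

where $\phi_R$ and $\phi$ are the $N(0,R)$ and $N(0,1)$ densities. Equivalently, $Z=f(X)$ is $N(0,R)$, and given $Z$ the $X_j$ are independent with laws $P_j(\cdot\mid f_j=Z_j)$. For monotone $f_j$, this is the usual model. Since $f_j$ can be replaced by $-f_j$, the matrix $R$ can be determined only up to a sign matrix.

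It would not be enough to require that $f(X)$ be Gaussian. For any $X$ with continuous margins, Lyapunov's convexity theorem extracts fair bits from the coordinates in turn, each independent of all earlier ones. These bits give Borel functions with $f(X)\sim N(0,I)$. Equation (1) says that $f(X)$ also carries all the dependence.

Let $H_r$ be the orthonormal Hermite polynomials, and write $T_{jk}\psi(x)=\mathbb E[\psi(X_k)\mid X_j=x]$.

**Lemma 2.** *Under (1), for $j\ne k$, the variables $X_j$ and $X_k$ are independent given the rest if and only if $\Omega_{jk}=0$. For square integrable $\psi$,*

$$
T_{jk}\psi=\sum_{r\ge0}R_{jk}^r\,\mathbb E[\psi(X_k)H_r(Z_k)]\,H_r(f_j).\tag{2}
$$

*Proof.* The density in (1) is positive with respect to a product measure. The only term of its logarithm that involves both $x_j$ and $x_k$ is $-\Omega_{jk}f_j(x_j)f_k(x_k)$, which gives the first claim. Next, $X_j,Z_j,Z_k,X_k$ is a Markov chain, and $\mathbb E[H_r(Z_k)\mid Z_j]=R_{jk}^rH_r(Z_j)$. This gives (2), which is the expansion of Lancaster (1957). ∎

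We measure smoothness on the quantile scale, so that the margins remain unrestricted. For $0<\beta<1/2$, $L>0$ and $0<\gamma<1$, let $\mathcal P(\beta,L,\gamma)$ be the set of laws (1) such that $|R_{jk}|\le\gamma$ for $j\ne k$, and

$$
\int_0^1\Big\{f_j\big(F_j^{-1}(u+h)\big)-f_j\big(F_j^{-1}(u)\big)\Big\}^2du\le Lh^{2\beta}\qquad(0<h<1)\tag{3}
$$

for every $j$. Here addition is modulo one. The condition allows jumps and infinitely many oscillations. It also covers vector-valued nodes, for which (1) is defined in the same way.

**Lemma 3.**

*(a) If $\mathbb R$ can be divided into $K$ intervals on each of which $f_j$ is monotone, then (3) holds with $\beta=1/4$ and $L=C\sqrt K$, for an absolute constant $C$.*

*(b) Let $X_j$ take values in $\mathbb R^\ell$, with $\mathbb E\|X_j\|^{2\ell+1}\le K$, and let $f_j$ be $K$-Lipschitz. Under a fixed injective coding of $\mathbb R^\ell$ by real numbers, (3) holds with $\beta=\min(1/\ell,1/4)$ and $L=L(K,\ell)$.*

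## 4. Estimation Method

By (2), $f_j$ and $f_k$ are the leading nonconstant singular functions of $T_{jk}$. The obvious plan is to estimate them well and take correlations. But correlations are attenuated by the squared error of the fitted functions. At the usual regression rate this error is $n^{-2\beta/(2\beta+1)}$, which exceeds $n^{-1/2}$ for all $\beta<1/2$. We therefore control only the bias of the fits.

**The smoother.** Take a set of observations, an integer $m$, and a function $\psi$ of $X_k$. Divide the observations into $m$ groups of equal size $\nu$, discarding the remainder. Given $x$, find in each group the observation whose $j$th coordinate is the smallest one that is at least $x$. If there is none, take the observation with the smallest $j$th coordinate. Evaluate $\psi$ at the $k$th coordinates of these $m$ observations, and average. The result is a function of $x$, which we call the *smooth of $\psi$ on $X_j$*.

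The method has tuning constants $M$, $A\ge1$ and $N_0$. Split the data into a pilot sample of size $n_0$ and $B$ blocks of size $b$.

**Step 1 (pilot).** Divide the range of each $X_j$ into $M$ cells at the pilot quantiles. For $j\ne k$, maximize the pilot correlation between a function of $X_j$ and a function of $X_k$, both constant on cells. Let $\hat w_j$ be the largest value over $k$, attained at the *partner* $k(j)$. Let $\psi_j^0$ be the maximizing function of $X_j$. Put
$$N_j=b\hat w_j^2/A,$$
and call $j$ *active* if $N_j\ge N_0$.

**Step 2 (alternation).** Divide each block into folds $\mathcal D_s$ of size $\lfloor b/(8s^2)\rfloor$ for $s\ge1$, two folds $\mathcal D'$ and $\mathcal D''$ of size $\lfloor b/8\rfloor$, and a test fold containing the rest. The test fold has at least $b/2$ observations.

For active $j$, let $S$ be the least odd integer that is at least $\log N_j/\log(1/\gamma)$. Start from $\psi_j^0$, and smooth alternately on $X_{k(j)}$ and on $X_j$. Use the folds $\mathcal D_S,\dots,\mathcal D_1$ in that order, with $m_s=\lceil As^2/\hat w_j^2\rceil$ groups in $\mathcal D_s$. The result is a function of $X_{k(j)}$. Smooth it on $X_j$ with $m_1$ groups, using $\mathcal D'$ to get $\hat f_j$ and, separately, $\mathcal D''$ to get $\hat f_j'$.

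**Step 3 (correlation).** For active $j$ and $l$, use sample covariances on the test fold to form

$$
V_{jl}=\tfrac12\big\{\widehat{\operatorname{cov}}(\hat f_j,\hat f'_l)+\widehat{\operatorname{cov}}(\hat f'_j,\hat f_l)\big\}.
$$

The block estimates $R_{jl}$ by $V_{jl}/\sqrt{V_{jj}V_{ll}}$. It returns zero if either node is inactive or either diagonal entry is not positive.

**Step 4 (median).** Let $\hat R_{jl}$ be the median over the blocks, and let $\hat R_{jj}=1$.

The method uses only ranks. Every smooth is a step function that can be computed by sorting, so the total cost is $O(np^2+np\log n)$.

## 5. Theoretical Results

Our main result requires no sparsity and no lower bound on the strength of the dependence.

**Theorem 1.** *There are constants $M,A,N_0,C$, depending only on $(\beta,L,\gamma)$, with the following property. Let $0<\alpha\le1/2$ and $n\ge C\log(p/\alpha)$. Take $n_0=\lfloor n/2\rfloor$, $B=\lceil7\log(p/\alpha)\rceil$ and $b=\lfloor n/(2B)\rfloor$. For every law in $\mathcal P(\beta,L,\gamma)$, with probability at least $1-\alpha$ there is a sign matrix $D$ such that*

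$$
\|\hat R-DRD\|_{\max}\le\epsilon_n\equiv C\left(\frac{\log(p/\alpha)}{n}\right)^{\min(1/2,\;2\beta)}.
$$

Lemma 1 now gives norm consistency and model selection consistency.

**Corollary 1.** *Suppose in addition that $\|\Omega\|_1\le\kappa$, that the graph has maximum degree $d$, and that $\Omega$ has $s$ nonzero off-diagonal entries. With probability at least $1-\alpha$,*

$$
\|\hat\Omega-D\Omega D\|_2\le4\kappa^2(d+1)\epsilon_n,\qquad\|\hat\Omega-D\Omega D\|_{\rm F}\le4\kappa^2\sqrt{s+p}\,\epsilon_n .
$$

*On the same event, the graph of $X$ is recovered exactly if every nonzero $|\Omega_{jk}|$ exceeds $4\kappa^2\epsilon_n$.*

For $\beta\ge1/4$ the order $\sqrt{\log p/n}$ cannot be improved, even for Gaussian data (Wang et al., 2010). By Lemma 3, it holds for piecewise monotone transformations and for Lipschitz features of nodes in $\mathbb R^\ell$ with $\ell\le4$.

Above the threshold, the asymptotic variance is also unaffected. Put $w_j=\max_{k\ne j}|R_{jk}|$. Let $\hat R^{\rm or}$ be the sample correlation matrix of the unobserved Gaussian vectors.

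**Theorem 2.** *Let $\beta>1/4$ and $\log p=o(n/\log n)$. Use the method with $n_0=b=\lfloor n/\log n\rfloor$, $B=1$ and $A=\log^2n$, adding all unused observations to the test fold. Consider any sequence of laws in $\mathcal P(\beta,L,\gamma)$ and nodes $j\ne l$ with $w_j,w_l$ bounded away from zero. Then there are signs $\sigma_j,\sigma_l$, depending only on the law and the pilot sample, such that*

$$
\sigma_j\sigma_l\hat R_{jl}=\hat R^{\rm or}_{jl}+o_P(n^{-1/2}).
$$

The limiting variance is therefore $(1-R_{jl}^2)^2$, which is the efficiency bound in the monotone model (Klaassen and Wellner, 1997).

Our last result shows that the threshold and the exponent below it are sharp. It applies to all procedures, whether or not they are based on ranks.

**Theorem 3.** *Let $\beta<1/4$, $\gamma\ge3/4$, $L\ge L_0$ and $\eta>0$, where $L_0$ is an absolute constant. For all large $n$ there are $3\times3$ correlation matrices $R^{(0)},R^{(1)}$, and priors on the laws in $\mathcal P(\beta,L,\gamma)$ with these respective matrices, such that:*

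*(i) the graph is a triangle for $R^{(0)}$ and a path for $R^{(1)}$;*

*(ii) both inverses have $\|\Omega\|_1\le6$, and all their nonzero entries have size at least $n^{-2\beta-\eta}$;*

*(iii) $|R^{(1)}_{12}|-|R^{(0)}_{12}|\ge n^{-2\beta-\eta}$;*

*(iv) the total variation distance between the two mixture laws of a sample of size $n$ tends to zero.*

Independent coordinates can be appended to reach any $p\ge3$. Thus, for such $L$ and $\gamma$, the Gaussian rate is attainable if and only if $\beta\ge1/4$, both for estimating $R$ and for recovering the graph.

## 6. Proofs

Except in Lemma 3, we work on the quantile scale. We replace $X_j$ by the uniform variable $U_j=F_j(X_j)$, regard $[0,1)$ as a circle, and write $f_j$ for $f_j\circ F_j^{-1}$.

### 6.1 Proof of Theorem 1

The smoother reproduces constants, and Step 3 ignores them. In Sections 6.1 and 6.2 we therefore identify functions that differ by a constant. Thus $\|\psi\|_r$ is the $L^r$ norm of $\psi-\int\psi$, and $\langle\cdot,\cdot\rangle$ is the covariance. The operator $T_{jj}$ is the identity. In the lemmas, constants depend only on $(\beta,L,\gamma)$, and not on $A$.

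For a function $\psi$ of node $k$, define

$$
a(\psi)=\langle\psi,f_k\rangle,\qquad|\psi|_*^2=\sum_{r\ge2}\gamma^r\langle\psi,H_r(f_k)\rangle^2 .
$$

Then $|f_k|_*=0$ and $|\psi|_*\le\gamma\|\psi\|_2$. The seminorm $|\cdot|_*$ measures the part of the error that survives the next conditional expectation. Fix $q>4$ so large that $q^*=2q/(q-2)<1+1/\gamma$.

**Lemma 4.** *Let $j\ne k$, $\rho=R_{jk}$ and $T=T_{jk}$. Then*

*(i) $T\psi=\rho\{a(\psi)f_j+v\}$, where $\langle v,f_j\rangle=0$ and $\|v\|_2\le|\psi|_*$;*

*(ii) $\|T\psi\|_4\le C|\rho|\|\psi\|_4$;*

*(iii) $\|T\psi\|_q\le|\rho|\big\{\tfrac14\|\psi\|_q+C_1(|a(\psi)|+|\psi|_*)\big\}$.*

*Proof.* Part (i) follows from (2), since $\rho^{2r-2}\le\gamma^r$ for $r\ge2$.

The operator $T$ is conditional expectation given $Z_k$, followed by the Gaussian operator $\mathcal T_\rho:H_r\mapsto\rho^rH_r$. Nelson's (1973) inequality states that $\mathcal T_\rho$ is a contraction from $L^r$ to $L^{r'}$ when $\rho^2(r'-1)\le r-1$. For $r\in\{4,q\}$, put $r'=1+(r-1)/\gamma^2>r$ and $\rho_0=(r'-1)^{-1/2}$. We claim that

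$$
\|T\psi\|_{r'}\le(|\rho|/\rho_0)\|\psi\|_r .
$$

If $|\rho|\ge\rho_0$, this follows directly from Nelson's inequality. Otherwise write $\mathcal T_\rho=\mathcal T_{\rho_0}\mathcal T_{\rho/\rho_0}$. The second factor has norm $|\rho|/\rho_0$ on centered $L^2$ functions, and the first is a contraction from $L^2$ to $L^{r'}$.

Taking $r=4$ gives (ii). For (iii), take $r=q$ and apply the interpolation inequality $\|g\|_q\le\varepsilon\|g\|_{r'}+C_\varepsilon\|g\|_2$ to $g=T\psi$, using (i) for the last term. ∎

The next lemma shows that the noise of the smoother has order $m^{-1/2}$, but only $(m\nu)^{-1/2}$ in the directions that matter.

**Lemma 5.** *For $\nu\ge2$, the smooth of $\psi$ on $X_j$ equals $QT_{jk}\psi+e$. Here $e$ has mean zero, $Q$ is a contraction on every $L^r$, and*

*(i) $\|Qf_j-f_j\|_2$ and $\|Q^*f_j-f_j\|_2$ are at most $\sqrt L\,\nu^{-\beta}$;*

*(ii) $\mathbb E\|e\|_r^r\le Cm^{-r/2}\|\psi\|_r^r$ for $r\in\{4,q\}$;*

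*(iii) $\mathbb E\langle e,h\rangle^2\le C\|\psi\|_4^2\|h\|_4^2/(m\nu)$ for each fixed $h$;*

*(iv) $\mathbb E\{a(e)^2+|e|_*^2\}\le C\|\psi\|_q^2/(m\nu)$.*

*Proof.* Let $(U_i,Y_i)$, $i\le\nu$, be the $j$th and $k$th coordinates in one group. Let $i(u)$ index the first point at or after $u$ on the circle. Its distance $\Delta$ from $u$ is the minimum of $\nu$ uniform variables. Hence $\mathbb E\psi(Y_{i(u)})=QT_{jk}\psi(u)$, where $Qg(u)=\mathbb Eg(u+\Delta)$. This operator is an average of rotations, and so is a contraction. Part (i) follows from (3) and $\mathbb E\Delta^\beta\le\nu^{-\beta}$.

For each $u$, the variable $e(u)$ is an average of $m$ independent centered terms. The Marcinkiewicz–Zygmund inequality gives
$$\mathbb E|e(u)|^r\le Cm^{-r/2}\,\mathbb E\Big|\psi(Y_{i(u)})-\textstyle\int\psi\Big|^r.$$
For uniform $u$, the variable $Y_{i(u)}$ has the law of $Y_1$. Integrating over $u$ proves (ii).

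Now let $h$ be a centered function with values in a Hilbert space, and put $F=\int h(u)\psi(Y_{i(u)})\,du$. Let $I_i$ be the arc from the predecessor of $U_i$ to $U_i$, and let $i^+$ index its successor. Deleting observation $i$ changes $F$ by

$$
\{\psi(Y_i)-\psi(Y_{i^+})\}\int_{I_i}h .
$$

Condition on all the differences $U_l-U_i$ modulo one. Then $U_i$ remains uniform, so $Y_i$ and $Y_{i^+}$ both have the law of $Y_1$. The first factor therefore has $L^r$ norm at most $2\|\psi\|_r$. With $1/r+1/r^*=1/2$, the second has $L^{r^*}$ norm at most $|I_i|\|h\|_{r^*}$. Since $\mathbb E|I_i|^2\le2/\nu^2$, the Hölder and Efron–Stein inequalities give

$$
\mathbb E|F-\mathbb EF|^2\le8\|\psi\|_r^2\|h\|_{r^*}^2/\nu .
$$

Averaging over the groups divides this by $m$. The choice $r=4$ gives (iii).

For (iv), take $r=q$ and $h=(\gamma^{i/2}H_i(f_j))_{i\ge1}$, so that $|\int he|^2=\gamma a(e)^2+|e|_*^2$. By Mehler's formula,
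$$|h|^2\le(1-\gamma^2)^{-1/2}\exp\{\gamma f_j^2/(1+\gamma)\}.$$
Thus $\|h\|_{q^*}\le C$, by the choice of $q$. ∎

We turn to the pilot. Rectangles form a VC class. Hence, with probability at least $1-\alpha/2$, the pilot frequency of every rectangle, for every pair of coordinates, is within
$$\epsilon_0=C\sqrt{\log(p/\alpha)/n_0}$$
of its probability. We condition on a pilot sample with this property.

**Lemma 6.** *There are constants $M$ and $C_2$ such that, if $C_2\epsilon_0\le1$, then $w_j\le2\hat w_j+C_2\epsilon_0$ for all $j$. If also $\hat w_j\ge C_2\epsilon_0$, then*

$$
\hat w_j/2\le|R_{j\,k(j)}|\le w_j\le3\hat w_j,
$$

*and $\psi=\psi_j^0/a(\psi_j^0)$ satisfies $|\psi|_*\le1$ and $\|\psi\|_q\le2\sqrt M$.*

*Proof.* We choose $M$ first, and then take $C_2$ large in terms of $M$. Every cell has length between $1/(2M)$ and $2/M$. A standardized step function is thus bounded by $\sqrt{2M}$. It follows that pilot and population correlations of step functions differ by at most $C\epsilon_0$, uniformly.

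On a cell $I$, the squared distance from $f_j$ to its average is $(2|I|)^{-1}\iint_{I^2}\{f_j(u)-f_j(u')\}^2$. By (3), the sum over cells is at most
$$2M\int_0^{2/M}Lh^{2\beta}dh\le\delta\equiv4L(2/M)^{2\beta}.$$
Put $\gamma_1=\sqrt{(1+\gamma^2)/2}$, and choose $M$ so that $\delta\le(1-\gamma_1)/4$.

Let $g$ and $g'$ be standardized functions of nodes $j$ and $k$. Write $a=a(g)$, $a'=a(g')$ and $\rho=R_{jk}$. By (2), their correlation is within $\gamma|\rho|\sqrt{(1-a^2)(1-a'^2)}$ of $\rho aa'$. Apply this first to the standardized cell averages of $f_j$ and $f_k$, and then to the pilot maximizers. The maximal pilot correlation $\hat w_{jk}$ satisfies

$$
(1-2\delta)|\rho|-C\epsilon_0\le\hat w_{jk}\le|\rho|\sqrt{a^2+\gamma^2(1-a^2)}+C\epsilon_0,
$$

where $a$ belongs to the maximizer. This proves the claims about $w_j$ and $R_{j\,k(j)}$.

If $a^2<1/2$, the square root is at most $\gamma_1$, and the display forces $|\rho|\le C\epsilon_0$. For $k=k(j)$ this contradicts $\hat w_j\ge C_2\epsilon_0$. Hence $a^2\ge1/2$, which gives both bounds on $\psi$. ∎

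Let $\sigma_j$ be the sign of $a(\psi_j^0)$. The following is the key step.

**Lemma 7.** *There is a constant $N_0$ with the following property. Suppose that $\hat w_j\ge C_2\epsilon_0$ and $N_j\ge N_0$. In a given block, with probability at least $1-C/A$ over the folds $\mathcal D_s$, we can write*

$$
\hat f_j=\lambda_j(f_j+g_j+e_j),\qquad\hat f_j'=\lambda_j(f_j+g_j+e_j').
$$

*The number $\lambda_j$ and the function $g_j$ are determined by those folds, $\lambda_j$ has sign $\sigma_j$, and*

$$
\langle g_j,f_j\rangle=0,\qquad\|g_j\|_2\le CN_j^{-\beta},\qquad\|g_j\|_q\le C.\tag{4}
$$

*Given those folds, $e_j$ depends only on $\mathcal D'$ and $e'_j$ only on $\mathcal D''$. Each of them satisfies, for every fixed $h$,*

$$
\mathbb E\|e\|_4^4\le\frac C{A^2},\qquad\mathbb E\langle e,h\rangle^2\le\frac{C\|h\|_4^2}{AN_j}.\tag{5}
$$

*Proof.* Write $N=N_j$ and $\rho=R_{j\,k(j)}$. The smoother is linear, so we may divide the starting function by $a(\psi^0_j)$, and the output of each step by $\rho$. Since $S\le C\log N$, for large $N_0$ and all $s\le S$ we have

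$$
\nu_s\ge\frac{N}{64s^4}\ge2,\qquad m_s\rho^2\ge\frac{As^2}4,\qquad m_s\nu_s\rho^2\ge\frac{AN}{Cs^2}.
$$

Consider the step that uses $\mathcal D_s$. Let its input be $\psi$, with $a=a(\psi)$, and let $f$ be the transformation at the target node. By Lemmas 4 and 5, its output is

$$
\psi^+=af+a(Qf-f)+Qv+e,\qquad\langle v,f\rangle=0,\quad\|v\|_2\le|\psi|_*,\tag{6}
$$

where $e$ now includes the factor $1/\rho$. The fold is independent of $\psi$. By Lemma 5 and Chebyshev's inequality,

$$
\|e\|_q\le\tfrac14\|\psi\|_q,\qquad|a(e)|+|e|_*\le s^2N^{-1/2}\|\psi\|_q,\tag{7}
$$

except with conditional probability $C/(As^2)$. So (7) holds at every step with probability at least $1-C/A$. We work on that event.

Put $C_3=\max(2\sqrt M,6C_1)$. We show by induction that

$$
|a(\psi)-1|\le\tfrac14,\qquad|\psi|_*\le1,\qquad\|\psi\|_q\le C_3 .
$$

These hold at the start by Lemma 6. If they hold for $\psi$, then Lemma 4(iii) and (7) give $\|\psi^+\|_q\le C_3/2+3C_1\le C_3$. Also $\langle Qv,f\rangle=\langle v,Q^*f-f\rangle$. Hence (6), (7) and Lemma 5(i) give

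$$
|a(\psi^+)-a(\psi)|\le\eta_s,\qquad|\psi^+|_*\le\gamma|\psi|_*+\eta_s,\qquad\eta_s=Cs^2N^{-\beta}.
$$

For large $N_0$ we have $\sum_{s\le S}\eta_s\le\min(1/4,1-\gamma)$, which completes the induction. After the step that uses $\mathcal D_1$,

$$
|\psi|_*\le\gamma^S+\sum_{s\ge1}\gamma^{s-1}\eta_s\le CN^{-\beta}.
$$

Apply (6) once more, with $\mathcal D'$ and with $\mathcal D''$. The two outputs have the same mean. We write it as $a_*(f_j+g_j)$, with $g_j$ orthogonal to $f_j$. The bounds above give $|a_*-1|\le1/2$ and (4). Lemma 5(ii) and (iii) give (5). Finally, $\lambda_j=a(\psi_j^0)\rho^{S+1}a_*$ has sign $\sigma_j$, because $S+1$ is even. ∎

We can now prove the theorem. Fix $A$ so that the failure probability in Lemma 7 is at most $1/40$. We have $\epsilon_0\le Cb^{-1/2}$. For large $N_0$, every active node therefore satisfies $\hat w_j\ge C_2\epsilon_0$. If $j$ is inactive, Lemma 6 gives $w_j\le Cb^{-1/2}$, so zero is an adequate estimate of its off-diagonal entries; set $\sigma_j=1$ in that case.

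Fix a block and active nodes $j\ne l$ for which the event of Lemma 7 occurs. Dividing the fits by $\lambda_j$ and $\lambda_l$ multiplies the estimate by $\sigma_j\sigma_l$. So we may take $\lambda_j=\lambda_l=1$. For $x,y\in\{j,l\}$, possibly equal, the population covariance of the fits is

$$
\langle\hat f_x,T_{xy}\hat f_y'\rangle=R_{xy}+\langle g_x,T_{xy}g_y\rangle+\langle e_x,T_{xy}\hat f'_y\rangle+\langle e'_y,T_{yx}(f_x+g_x)\rangle .
$$

There is no term linear in $g_x$ or $g_y$ alone, by (2) and (4). The second term is at most $C|R_{xy}|(N_xN_y)^{-\beta}$. The noise $e_x$ is independent of $\hat f'_y$, even when $x=y$. Thus, by (5) and Lemma 4(ii), the last two terms have second moments at most $CR_{xy}^2(N_x^{-1}+N_y^{-1})$. The test fold adds an error with second moment at most $C/b$, since the fits have bounded fourth moments.

Put $\tau=\min(1/2,2\beta)$. Including the failure probabilities from Lemma 7, with probability at least $0.9$ we have

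$$
|V_{xy}-R_{xy}|\le C\big\{|R_{xy}|(N_x^{-\tau}+N_y^{-\tau})+b^{-1/2}\big\}\qquad\text{for all }x,y\in\{j,l\}.
$$

Since $b\ge N_j\ge N_0$, both diagonal entries lie in $[1/2,2]$ if $N_0$ is large. Also $|R_{jl}|\le3\min(\hat w_j,\hat w_l)$. The error of the block estimate is therefore at most

$$
C\big(\hat w_jN_j^{-\tau}+\hat w_lN_l^{-\tau}+b^{-1/2}\big)\le Cb^{-\tau},
$$

because $\hat w_jN_j^{-\tau}=\hat w_j^{1-2\tau}(A/b)^\tau$.

Given the pilot, the blocks are independent and share the signs $\sigma_j$. By Hoeffding's inequality, the median violates this bound with probability at most $e^{-0.32B}\le\alpha/p^2$. A union bound over the pairs proves the theorem, with $D=\operatorname{diag}(\sigma_j)$. ∎

### 6.2 Proof of Theorem 2

Take $\alpha=1/n$ for the pilot, so that $\epsilon_0\to0$. By Lemma 6, $N_j$ and $N_l$ have order $n/\log^3n$. Since $A\to\infty$, Lemma 7 applies to both nodes with probability tending to one. We again divide out $\lambda_j$ and $\lambda_l$.

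For $x\in\{j,l\}$, (4) and $\beta>1/4$ give $\|g_x\|_2^2=o(n^{-1/2})$. Interpolation between $L^2$ and $L^q$ gives $\|g_x\|_4=O(n^{-c})$ for some $c>0$. By (5), each noise term has $\|e\|_4=O_P(1/\log n)$. It also has $\langle e,h\rangle=O_P(\|h\|_4\sqrt{\log n/n})$ whenever $h$ is conditionally independent of it. Now write

$$
\langle\hat f_x,T_{xy}\hat f'_y\rangle=R_{xy}\{1+a(e_x)+a(e'_y)\}+\langle g_x+e_x,T_{xy}(g_y+e'_y)\rangle .
$$

The bounds just listed show that the last term is $o_P(n^{-1/2})$.

Let $\hat\Sigma$ be the sample covariance of $Z$ on the test fold. The fits converge to the $f_x$ in $L^4$, so the sampling error in $V_{xy}$ equals that in $\hat\Sigma_{xy}$, up to $o_P(n^{-1/2})$. Put $\delta_x=\{a(e_x)+a(e'_x)\}/2=O_P(\sqrt{\log n/n})$. Then

$$
V_{xy}=\hat\Sigma_{xy}+R_{xy}(\delta_x+\delta_y)+o_P(n^{-1/2})=(1+\delta_x)(1+\delta_y)\hat\Sigma_{xy}+o_P(n^{-1/2}).
$$

The factors $1+\delta_x$ cancel in Step 3. The test fold omits only $o(n)$ observations, so its Gaussian sample correlation is $\hat R^{\rm or}_{jl}+o_P(n^{-1/2})$. ∎

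### 6.3 Proof of Theorem 3

A rough component of $f_2$ acts on both neighbors of node 2. We make it imitate a noise term shared by those neighbors, which amounts to an edge between them. The construction matches moments, in the tradition of Lepski et al. (1999), but it must also keep $f_2(X_2)$ exactly Gaussian. Norms in this subsection are the ordinary ones.

For $w\in[0,1)$, let $v(w)$ and $v'(w)$ be the numbers formed by its odd and its even binary digits. Put $\xi(w)=\Phi^{-1}(v'(w))$. If $w$ is uniform, then $v(w)$ is uniform and $\xi(w)$ is an independent standard normal. A *shuffle* is a map of $[0,1)$ that permutes the dyadic intervals of some order by translations.

**Lemma 8.** *For every integer $m$ there are $\theta\in(0,1)$ and random shuffles $\pi^{(0)},\pi^{(1)}$, each taking finitely many values, with the following property. Let $k\le m$. Independently of the shuffles, let $W_1<\dots<W_k$ be uniform order statistics and let $\varepsilon_i$ be independent standard normals. Then the vectors*

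$$
\big(\xi(\pi^{(1)}W_i)\big)_{i\le k}\qquad\text{and}\qquad\big(\sqrt{1-\theta}\,\xi(\pi^{(0)}W_i)+\sqrt\theta\,\varepsilon_i\big)_{i\le k}
$$

*have the same moments of total degree at most $m$.*

*Proof.* For a fixed shuffle $\pi$, let $\mu_\theta(\pi)$ be the finite list of these moments of the second vector, over all $k\le m$. Let $\mathcal C$ be the convex hull of all the points $\mu_0(\pi)$. We first show that $\mu_\theta(\pi)$ lies in the closure of $\mathcal C$, using the approximation of Markov operators by maps (Brown, 1966).

Send $w$ to a random point $w'$ such that $\xi(w')=\sqrt{1-\theta}\,\xi(\pi w)+\sqrt\theta\,\varepsilon$ and $v(w')$ is an independent uniform. This Markov kernel $\mathcal K$ preserves Lebesgue measure. Its transition matrix between dyadic intervals of order $l$ is doubly stochastic. By Birkhoff's theorem, that matrix is arbitrarily close to a mixture of permutation matrices with dyadic weights, and any such mixture is the transition matrix of a shuffle.

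We thus obtain shuffles $\pi_l$ with $\int h\,(g\circ\pi_l)\to\int h\,\mathcal Kg$ for all dyadic step functions $g$ and $h$. All these operators are contractions, so $g\circ\pi_l\to\mathcal Kg$ weakly for every $g\in L^2$. Each entry of $\mu_0(\pi_l)$ has the form

$$
k!\int_{w_1<\dots<w_k}\prod_i\xi(\pi_lw_i)^{r_i}\,dw .
$$

Tensor products of weakly convergent sequences in $L^2$ converge weakly. Hence $\mu_0(\pi_l)\to\mu_\theta(\pi)$.

Now choose $\pi^{(0)}$ so that $\mathbb E\mu_0(\pi^{(0)})$ is in the relative interior of $\mathcal C$. The point $\mathbb E\mu_\theta(\pi^{(0)})$ lies in the affine hull of $\mathcal C$, and tends to $\mathbb E\mu_0(\pi^{(0)})$ as $\theta\to0$. For some $\theta>0$ it therefore lies in $\mathcal C$. That is, it equals $\mathbb E\mu_0(\pi^{(1)})$ for some $\pi^{(1)}$ with finitely many values. ∎

The next lemma uses the unknown margin to hide everything except the ranks. Constructions of this kind appear in Gravin et al. (2023); we include a proof.

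**Lemma 9.** *For every $n$ and $\varepsilon>0$ there are a random strictly increasing map $\Gamma:[0,1)\to\mathbb R$ and a law $\Lambda$ with the following property. If $U_{(1)}<\dots<U_{(n)}$ are uniform order statistics independent of $\Gamma$, then the joint law of $(U_{(i)})$ and $(\Gamma(U_{(i)}))$ is within $\varepsilon$, in total variation, of the product of the law of $(U_{(i)})$ with $\Lambda$.*

*Proof.* Fix $K\ge n$. We claim that for each $k\le K$ there is a random vector $x_1<\dots<x_K$ whose subvectors of length $k$ have laws arbitrarily close to one another in total variation. It can be taken to have a density with compact support in the open set $\{x_1<\dots<x_K\}$.

The case $k=0$ is trivial. Given such a vector $y$ for $k-1$, put $x_i=s+\lambda^{y_i}$, where $s$ is independent and uniform on a long interval. For $i_1<\dots<i_k$, consider the injective map

$$
(y_{i_1},\dots,y_{i_k})\mapsto\big(y_{i_1},\log_\lambda(x_{i_2}-x_{i_1}),\dots,\log_\lambda(x_{i_k}-x_{i_1})\big).
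$$

As $\lambda\to\infty$, it tends to the identity in $C^1$ on a neighborhood of the support. So the law of the logarithms of the differences tends in total variation to that of $(y_{i_2},\dots,y_{i_k})$, which is nearly free of the indices. Fix a large $\lambda$ and lengthen the interval for $s$. Then $x_{i_1}$ becomes nearly uniform on that interval and nearly independent of the differences. This proves the claim.

Take $k=n$, and set $\Gamma(u)=x_i+\delta u$ on the $i$th of $K$ equal subintervals of $[0,1)$. For large $K$, the sample points lie in distinct subintervals with probability near one. For small $\delta$, the shifts $\delta U_{(i)}$ have a negligible effect, since translation is continuous in $L^1$. ∎

**The priors.** Apply Lemma 8 with $m>\max(1/\beta,1/\eta)$. Put $J=\lceil n^{1+\eta}\rceil$ and $t=c_1J^{-2\beta}$, where $c_1>0$ is a small constant. Let $t_0=(1-\theta)t$ and $t_1=t$.

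Divide $[0,1)$ into $J$ equal cells. Under hypothesis $i\in\{0,1\}$, give each cell $c$ an independent copy $\pi_c$ of $\pi^{(i)}$. Independently, draw $\Gamma$ from Lemma 9 with $\varepsilon=1/n$. These choices determine the law of one observation, as follows.

Let $U$ be uniform, and write $JU=c+W$ with $c$ an integer and $0\le W<1$. Set

$$
G=\Phi^{-1}\Big(\frac{c+v(\pi_cW)}J\Big),\qquad\Xi=\xi(\pi_cW),\qquad Z_2=\frac{G+\sqrt{t_i}\,\Xi}{\sqrt{1+t_i}},\qquad X_2=\Gamma(U).
$$

With independent standard normals $\varepsilon,\varepsilon_1,\varepsilon_3$, set

$$
X_k=G+\sqrt{t_i}\,\Xi+\sqrt{t-t_i}\,\varepsilon+\varepsilon_k,\qquad k=1,3 .
$$

For every choice of shuffles, $G$ and $\Xi$ are independent standard normals. So $Z_2$ is a standard normal function of $X_2$, and $X$ has the form (1) with $f_1$ and $f_3$ linear.

We have $R^{(i)}_{12}=\sqrt{(1+t_i)/(2+t)}$. The partial correlation of nodes 1 and 3 is $\theta t/(1+\theta t)$ for $i=0$, and zero for $i=1$. As $t\to0$, both precision matrices tend to

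$$
\begin{pmatrix}2&-\sqrt2&0\\-\sqrt2&3&-\sqrt2\\0&-\sqrt2&2\end{pmatrix},
$$

and the largest correlation tends to $1/\sqrt2<3/4$. Since $\theta t\gg n^{-2\beta-\eta}$, statements (i)–(iii) follow.

**Smoothness.** We use the fact that

$$
\big\|\Phi^{-1}-(\text{its averages over }K\text{ equal intervals})\big\|_2^2\le C/K.\tag{8}
$$

Indeed, $\Phi^{-1}$ varies by at most $C/r$ on the $r$th interval from the nearer end when $r\ge2$, and it has variance at most one on each end interval.

Write $Z_2=\{\Phi^{-1}(U)+\zeta(U)\}/\sqrt{1+t_i}$. Let $E_l$ denote averaging over $J2^l$ equal intervals, and let $C'$ denote constants that may depend on the finitely many shuffles. Once $l$ exceeds the orders of the shuffles, each such interval fixes $\lfloor l/2\rfloor$ digits of both $v(\pi_cW)$ and $v'(\pi_cW)$. Thus (8) gives

$$
\|\zeta\|_2^2\le C(t+J^{-1}),\qquad\|\zeta-E_l\zeta\|_2^2\le C'(t+J^{-1})2^{-l/2}\quad(l\ge0).
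$$

If $g$ is constant on these intervals, then $\|g(\cdot+h)-g\|_2^2\le4\min(1,2^lJh)\|g\|_2^2$. Apply this to $E_0\zeta$ and to each $E_l\zeta-E_{l-1}\zeta$, and sum the norms. We obtain

$$
\|\zeta(\cdot+h)-\zeta\|_2^2\le C'(t+J^{-1})\min(1,Jh)^{1/2}\le C'(c_1+J^{2\beta-1})h^{2\beta}.
$$

This is at most $h^{2\beta}$ for small $c_1$ and large $n$. Lemma 3(a) handles $\Phi^{-1}$, $f_1$ and $f_3$. So (3) holds with an absolute constant $L_0$.

**Total variation.** By Lemma 9, it suffices to compare the sequences of pairs $(X_1,X_3)$, listed in increasing order of $U$. We may also reveal the number of observations in each cell, whose law is the same under both hypotheses.

First replace $G$ by its cell average in the definition of $X_1$ and $X_3$. Conditionally on everything but $\varepsilon_1$ and $\varepsilon_3$, this shifts the mean of a standard Gaussian vector. By (8) and Pinsker's inequality, it changes either law by at most $C\sqrt{n/J}\to0$. Next, the probability that some cell contains more than $m$ observations is at most $n(n/J)^m\to0$.

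Given the counts, the cells are independent. A cell with $k\le m$ observations yields a known vector, plus standard Gaussian noise in $\mathbb R^{2k}$, plus a random shift. The shift is $\sqrt t$ times one of the two vectors of Lemma 8, with each entry repeated twice.

Expand the shifted Gaussian density to order $m$ in the shift $z$. The remainder has $L^1$ norm at most $C_m|z|^{m+1}$. The polynomial terms have the same expectation under both hypotheses, by Lemma 8. So the two laws for the cell differ by at most $C_mt^{(m+1)/2}$. At most $n$ cells are occupied, and $nt^{(m+1)/2}=O(n^{1-\beta(m+1)})\to0$. This proves (iv). ∎

### 6.4 Proof of Lemma 3

(a) Truncate $f_j\circ F_j^{-1}$ at $\pm z$. The truncated function has total variation at most $4Kz$ on the circle, so the integral in (3) for it is at most $8Kz^2h$. The remainder has squared norm at most $C/z^2$. Take $z^2=(Kh)^{-1/2}$.

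(b) Enumerate the unit cubes of $\mathbb R^\ell$, and let $p_c$ be the probability of cube $c$. The moment condition and Hölder's inequality give $\sum_cp_c^{1/3}\le C$. In each cube take a Hilbert curve, that is, a surjection from $[0,1]$ that is Hölder of order $1/\ell$. Code a point by $c+z/2$, where $c$ is the index of its cube and $z$ is its least preimage under the curve.

On the quantile scale, cube $c$ occupies an interval of length $p_c$, on which $z(u)$ is nondecreasing. Consider the points $u$ in this interval that are more than $h$ from its right end. Over these points, $z(u+h)-z(u)$ has integral at most $h$, and the integrand in (3) is at most $C\{z(u+h)-z(u)\}^{2\beta}$. By Hölder's inequality, their total contribution is at most $Ch^{2\beta}\sum_cp_c^{1-2\beta}\le Ch^{2\beta}$.

The remaining $u$ have measure at most $\sum_c\min(p_c,h)\le Ch^{2/3}$. Since $f_j(X_j)$ is Gaussian, Hölder's inequality bounds their contribution by $C(h^{2/3})^{3/4}=Ch^{1/2}$. ∎

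## 7. Concluding Remarks

Monotonicity makes the nonparanormal easy to fit, but its statistical properties do not depend on it. The Gaussian rate and the computational cost both survive for transformations of any shape, down to smoothness $1/4$, and efficiency survives above that point. Below it, a rough transformation can imitate an edge, and the optimal exponent is $2\beta$.

Some questions remain. Below the threshold, our bounds leave a factor $n^{o(1)}$ and the dependence on $\log p$ undetermined. The lower bound concerns the class (3), not the Lipschitz subclass of Lemma 3(b). The tuning constants were chosen for the proofs, and we have not studied them numerically. Finally, it would be useful to allow several Gaussian features at each node, and to treat the unnormalized densities mentioned by Liu et al. (2009), under which $f(X)$ need not be Gaussian.
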